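# Efficient Learning with Private Information: One Price per Action

Claude

*Autonomous unpublished manuscript*

**Abstract**

A buyer with a fixed private value can learn at the minimax rate against a stationary seller while holding an adaptive seller to her static monopoly revenue (Okumura, 2026). We ask what he must give up to learn optimally in every stationary environment, that is, to attain the Lai–Robbins bound. The answer is governed by the number $m$ of trading actions. Against every such efficient algorithm, an adaptive seller earns as much as if she observed the value and could use $m$ different prices. We construct a prior-free efficient algorithm against which she earns no more. Efficiency is therefore free with one trading action, and it costs the entire surplus when there are as many trading actions as types. We also find where the static rent is restored. With at least three types and two trading actions, it can be protected with regret $O(f(T))$ in every environment if and only if $f(T)/\log T\to\infty$.

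## 1 Introduction

A firm that hands its bidding to a learning algorithm tells the platform something with every bid. If the firm's value is persistent, the platform can use this information to reset its terms. Okumura (2026) shows that every no-external-regret algorithm loses its whole surplus in this way. He also gives a remedy. The agent first tries all actions on a schedule that ignores his type, records the terms, and exits if they later change. This preserves his static information rent, and his worst-case regret against stationary platforms is $\widetilde O(\sqrt T)$.

Worst-case regret is a lenient standard. In a fixed environment, good bandit algorithms have regret of order $\log T$, and Lai and Robbins (1985) identified the best possible constant. An algorithm that attains it is called *efficient*. Efficiency makes concealment difficult, because an agent who hides his type must play actions that suit other types. How much rent can an efficient learner keep?

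We answer this question exactly. Suppose the agent has $m$ actions besides opting out. Let $D_m(\pi)$ be the revenue, under prior $\pi$, of a seller who fixes $m$ prices, observes the buyer's value, and charges the highest of these prices that he will pay. This is price discrimination of the second degree in the original sense of Pigou (1920). Our main result is

$$\min_{\text{efficient algorithms}}\ \big(\text{long-run revenue of an adaptive principal}\big)=D_m(\pi).$$

The lower bound (Theorem 1) holds whatever tests and punishments the algorithm contains, and it is robust to a small loss of efficiency. The upper bound (Theorem 3) is attained for all priors by one algorithm, which also has worst-case regret $O(\sqrt T)$. A static monopolist gains nothing from offering more than one option. Against an efficient learner, each additional option is worth one more personalized price.

Two further results show what full protection requires. First, with at least three types and two trading actions, no algorithm with logarithmic regret protects the static rent, however large its constants (Theorem 2). Any faster-growing regret suffices (Proposition 1). Second, every algorithm that learns stationary environments without using the horizon permits full surplus extraction (Proposition 2).

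Section 2 works through an example. Sections 3 and 4 give the model and the criteria. Section 5 contains the negative results and Section 6 the algorithms. Section 7 discusses the horizon, and Section 8 closes with open questions. Proofs are collected in the Appendix.

### 1.1 Related literature

**■ Selling to a learner.** Braverman et al. (2018) began the study of sellers who exploit no-regret buyers. Deng et al. (2019), Kumar et al. (2024), and Zhao (2026) give learners that resist manipulation when payoffs are known or values are redrawn each period. With a persistent private type, Brown et al. (2023) and Okumura (2026) obtain extraction from learners with *adversarial* regret guarantees. Okumura also treats three particular stochastic bandit algorithms. Our negative results assume only performance in stationary environments. The model, the rent-protection criterion, and the device of recording terms and exiting when they change are all his.

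**■ Efficient bandit algorithms.** Burnetas and Katehakis (1996) extended the Lai–Robbins bound to general models, and Honda and Takemura (2010) attained it for bounded rewards. Fan and Glynn (2025) use changes of measure to show that efficient algorithms have heavy regret tails and are sensitive to misspecification. Theorem 1 exploits the same lack of a safety margin, although their setting has no private information or strategic opponent. Our algorithm borrows its schedule from Jin et al. (2021): guess the best action, measure it accurately, and then test the others. The new element is a way for several types to run these tests together without any of them exceeding his own exploration budget.

## 2 A motivating example: two actions, two prices

The agent's value is $0.2$ with probability $0.6$ and $0.4$ otherwise. The static monopoly price is $0.2$, and the total surplus is $0.28$.

The principal starts with two options, both with random payments. The *basic* option allocates with probability $0.01$ at a mean unit price of $0.19$. The *premium* option always allocates, at a mean price of $0.39$. The high type prefers premium. The low type prefers basic, which yields him $0.0001$.

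**■ Efficiency reveals the type early.** An efficient high type plays basic only $O(\log T)$ times. So, for a large constant $H$, an agent who has played basic $H\log T$ times is almost certainly the low type.

**■ Efficiency leaves room to change the terms.** An efficient low type samples premium just enough to accumulate a log-likelihood ratio of $\log T$ against the price $0.1999$, at which the two options would tie. Once she has identified him, the principal cuts the premium price to $0.1999+\gamma$ and worsens basic by $2\gamma$. Premium is now his best option.

His evidence against the new premium price is at most about $(1-c\gamma)\log T$, for some $c>0$. His evidence against the new basic terms is $O(H\gamma^2)\log T$. For small $\gamma$ the sum is below $\log T$. Histories like his would then arise too often under a stationary principal who had offered the new terms from the start, so his algorithm cannot afford to punish them. He buys premium, and the principal's expected revenue is about $0.276$.

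## 3 Model

We use the model of Okumura (2026), with strictly positive types.

### 3.1 The agent

The agent has a fixed private type in $\Theta=\{\theta_1<\dots<\theta_n\}\subset(0,1/2)$, where $n\ge2$. His actions are the opt-out action $0$ and the *trading actions* $1,\dots,m$, where $m\ge1$. An outcome is a pair $z=(x,p)\in Z:=\{0,1\}\times[0,1/2]$. It gives the agent $u_\theta(z):=\theta x-p$ and the principal $p$.

In each of $T$ periods, the principal assigns an outcome to every trading action while the agent simultaneously picks an action. Action $0$ always yields $(0,0)$. Both players observe the chosen action and its outcome. An *algorithm* $\mathcal L$ maps $(\theta,T)$ to a behavioral strategy, to which the agent is committed. Let $N_a(t)$ count the plays of $a$ through period $t$. Let $\bar u_\theta$ and $\bar v_\theta$ be type $\theta$'s expected time-average payoff and payment.

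### 3.2 Stationary and adaptive principals

A *stationary* principal is described by an *environment* $\mu=(\mu_a)_a$. The outcomes of action $a$ are i.i.d. with law $\mu_a\in\Delta(Z)$. For a law $\lambda$, write $x(\lambda)$, $p(\lambda)$, and $u_\theta(\lambda)$ for the corresponding means.

An *adaptive* principal knows $\mathcal L$ and $T$, has a full-support prior $\pi$, and may use any behavioral strategy. Her value is

$$V_T(\pi,\mathcal L):=\sup\sum_\theta\pi(\theta)\bar v_\theta ,$$

where the supremum is over her strategies. As in the December version of Okumura (2026), a sequence of strategies is *asymptotically optimal* if its revenue is $V_T(\pi,\mathcal L)-o(1)$. The algorithm does not know $\pi$.

## 4 Goal setting: efficiency and rent protection

### 4.1 Efficient learning under stationarity

Given $\mu$, let $U_\theta:=\max_{0\le a\le m}u_\theta(\mu_a)$ and $\Delta_{\theta,a}:=U_\theta-u_\theta(\mu_a)$. Regret is

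$$\mathrm{Reg}_\theta(\mu,T):=\sum_{a=0}^m\Delta_{\theta,a}\,\mathbb E[N_a(T)].$$

With $\inf\emptyset=\infty$, define

$$K_\theta(\lambda,u):=\inf\{\mathrm{KL}(\lambda\|\nu):\nu\in\Delta(Z),\ u_\theta(\nu)>u\},\qquad K_{\theta,a}:=K_\theta(\mu_a,U_\theta).$$

Pinsker's inequality gives $K_{\theta,a}>0$ whenever $\Delta_{\theta,a}>0$. The Lai–Robbins constant is

$$C_\theta(\mu):=\sum_{a\ge1:\ \Delta_{\theta,a}>0}\frac{\Delta_{\theta,a}}{K_{\theta,a}}.$$

Action $0$ does not appear because its outcome is known.

**Definition 1 (Efficiency).** An algorithm is *$c$-efficient* if $\limsup_T\mathrm{Reg}_\theta(\mu,T)/\log T\le c\,C_\theta(\mu)$ for all $\theta$ and $\mu$. It is *efficient* if it is $1$-efficient.

No algorithm with logarithmic regret in all environments improves on $C_\theta(\mu)$ in any of them (Corollary A.1).

### 4.2 Price lists and rents

A *price list* is a set $S\subseteq\Theta$. If some price in $S$ is at most $\theta$, let $q_S(\theta)$ be the highest such price and let $w_S(\theta):=\theta-q_S(\theta)$. Otherwise set both to zero.

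**Definition 2 ($k$-price benchmark).** Let

$$D_k(\pi):=\max_{|S|\le k}\ \sum_\theta\pi(\theta)q_S(\theta),$$

and let $u_k^*(\theta,\pi)$ be the least value of $w_S(\theta)$ over the maximizing lists.

Thus $D_1$ is the static monopoly revenue and $u_1^*$ is the static information rent. For $k\ge n$, $D_k$ is the whole surplus.

**Definition 3 (Okumura, 2026).** An algorithm satisfies *no dynamic rent extraction* (no-DRE) if $\liminf_T\bar u_\theta\ge u_1^*(\theta,\pi)$ for every $\theta$, every $\pi$, and every asymptotically optimal sequence. It *permits full surplus extraction* if, for every $\varepsilon>0$ and all large $T$, some strategy of the principal gives $\bar v_\theta\ge\theta-\varepsilon$ for all $\theta$.

## 5 Limits of fast learning algorithms

### 5.1 Efficient algorithms

**Theorem 1.** *For every $\varepsilon>0$ there is $\delta>0$ with the following property. For every price list $S$ with $|S|\le m$, there is a sequence of strategies of the principal such that, against every $(1+\delta)$-efficient algorithm,*

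$$\liminf_{T\to\infty}\bar v_\theta\ge q_S(\theta)-\varepsilon\qquad\text{for all }\theta\in\Theta.$$

*In particular, every efficient $\mathcal L$ has $\liminf_TV_T(\pi,\mathcal L)\ge D_m(\pi)$ for all $\pi$.*

The principal does not need to know which algorithm she faces, and she changes her policy at most once. She offers one option per price, with allocation probabilities so far apart that self-selection costs her almost nothing. She then moves each group of types to the premium option, as in Section 2.

The gain can be large. Suppose $n\ge m$, each type is a small fraction of the next, and all single prices in $\Theta$ earn the same revenue. Then $D_m(\pi)/D_1(\pi)$ is close to $m$.

### 5.2 Other algorithms with logarithmic regret

One might hope to recover no-DRE by accepting a larger constant in front of $\log T$. This fails even when the constant may depend arbitrarily on the environment.

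**Theorem 2.** *Let $n\ge3$ and $m\ge2$. Suppose that, along some infinite set of horizons, $\mathrm{Reg}_\theta(\mu,T)=O(\log T)$ for every $\theta$ and $\mu$. Then $\limsup_TV_T(\pi,\mathcal L)>D_1(\pi)$ for some $\pi$, and $\mathcal L$ fails no-DRE.*

The proof uses a menu that earns the static optimum and in which the first and third types have no optimal action in common. They must separate after $O(\log T)$ samples, while the terms can still be moved by a constant.

## 6 Robust algorithms

Both algorithms in this section use a sample size $M$ with $M/\log T\to\infty$ and $M=O(\log^2T)$. Let $\rho:=\sqrt{2\log T/M}$, so that $\rho\to0$. We describe the algorithms for large $T$.

A trading action is *pinned* once it has been played $M$ times. Its *baseline* $\hat z_a=(\hat x_a,\hat p_a)$ is the mean of its first $M$ outcomes. Action $0$ is pinned from the start, with baseline $(0,0)$. To *pin* an action is to play it until it is pinned. Every "until" condition is checked before each play.

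Both algorithms end with the following routine, in which $B\ni0$ is a set of pinned actions.

**Exploit($B$).** Form the shortlist

$$A:=\{b\in B:\ u_\theta(\hat z_b)\ge\max_{c\in B}u_\theta(\hat z_c)-2\rho\}.$$

Run a fresh copy of MOSS on $A$. This is a deterministic bandit algorithm with worst-case regret $O(\sqrt{|A|T})$ (Audibert and Bubeck, 2009). Opt out permanently if the mean of all outcomes of some $b\in A$ moves more than $2\rho$ from $\hat z_b$ in the norm $\|(x,p)\|:=|x|/2+|p|$.

### 6.1 Nearly logarithmic regret

The first algorithm pins every action and then runs Exploit($\{0,\dots,m\}$). It is essentially Okumura's algorithm with a short exploration phase, and we include it to show that Theorem 2 is sharp.

**Proposition 1.** *If $f(T)/\log T\to\infty$, this algorithm with $M=\lceil\min\{f(T),\log^2T\}\rceil$ satisfies no-DRE and has regret $O(f(T))$ in every environment.*

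For $n\ge3$ and $m\ge2$, no-DRE is therefore compatible with regret $O(f(T))$ in every environment if and only if $f(T)/\log T\to\infty$.

### 6.2 An efficient algorithm

An efficient agent cannot afford to pin suboptimal actions. He must test them with a number of samples that depends on his type, which threatens to reveal the type exactly. Our algorithm, *Pool-Screen-Trigger* (PS-T), orders these tests so that the principal can profit from at most $m$ groups.

Let $M$ be the least power of two that is at least $\log^2T$. Define the loss $\ell_\theta(z):=\theta-u_\theta(z)\ge0$, and let $z_{b,i}$ be the $i$-th outcome of action $b$. Given a pinned action $\alpha$, type $\vartheta$ *rejects $b$ against $\alpha$* if

$$\prod_{i=1}^N\left(1-s+s\,\frac{\ell_\vartheta(z_{b,i})}{\ell_\vartheta(\hat z_\alpha)+\rho}\right)\ge TM \tag{1}$$

for some $s\in\{0,1/M,\dots,(M-1)/M\}$ and some $N$ not exceeding the number of plays of $b$ so far. Martingale tests of this kind appear in, for example, Agrawal et al. (2021). The agent can evaluate (1) for every type, not only his own type $\theta$.

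**Phase 1 (forming pools).** Play each trading action $\lceil\sqrt{\log T}\rceil$ times. The *anchor* $\alpha(\vartheta)\in\{0,\dots,m\}$ of type $\vartheta$ is his empirically best action, with ties going to the lowest index. Since payoffs are affine in the type, the types with a given anchor form an interval, which we call a *pool*. Types with anchor $0$, if any, form the lowest pool. If there are $m+1$ pools, merge the lowest two.

**Phase 2 (screening in the pool).** Run one round for each type $\vartheta\le\theta$ in the agent's pool, in increasing order. Round $\vartheta$ has three steps.

- (a) Pin $\alpha(\vartheta)$.
- (b) For $b=1,\dots,m$, play $b$ until it is pinned or some type $\vartheta'\ge\vartheta$ in the pool rejects it against $\alpha(\vartheta)$.
- (c) If some pinned $c$ has $u_\vartheta(\hat z_c)>u_\vartheta(\hat z_{\alpha(\vartheta)})+2\rho$, pin every action in index order.

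Let $F_\theta$ be the set of actions pinned at the end of round $\theta$.

**Phase 3 (screening alone).** Play each $b\notin F_\theta$ until it is pinned or $\theta$ rejects it against $\alpha(\theta)$. Let $B_\theta$ consist of $F_\theta$ and those newly pinned actions that satisfy the *price cap*

$$\hat p_b\le\hat p_{\alpha(\theta)}+2\rho. \tag{2}$$

**Phase 4 (exploitation).** Run Exploit($B_\theta$).

**Theorem 3 (Properties of PS-T).** *PS-T is efficient, and its worst-case regret is $O(\sqrt T)$. For every prior $\pi$,*

$$\lim_{T\to\infty}V_T(\pi,\text{PS-T})=D_m(\pi),$$

*and along every asymptotically optimal sequence, $\liminf_T\bar u_\theta\ge u_m^*(\theta,\pi)$ for all $\theta$.*

Three observations drive the proof. First, types leave a pool from the bottom, so every offer pinned in a lower type's round is also pinned for the higher types. The principal therefore faces the static screening constraints within each pool.

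Second, suppose a higher type has rejected an action that a lower type still prefers to the anchor. That action must allocate less and cost less than the anchor. The price cap is thus harmless under stationarity, and it removes the principal's gain from identifying an agent who has left the pool.

Third, if all $m$ trading actions are anchors, the types who should opt out need no more samples than the next pool can afford (Lemma A.2). The two pools can then be merged, which is why the answer is $m$ prices rather than $m+1$.

**Corollary 1.** *An efficient algorithm satisfying no-DRE exists if and only if $m=1$. Every efficient algorithm permits full surplus extraction if and only if $m\ge n$.*

The condition $m\ge n$ is exactly the standing assumption under which the February version of Okumura (2026) constructs its robust algorithms.

## 7 Discussion: the role of the horizon

The algorithms above use $T$ to decide how long to conceal the type. Call an algorithm *horizon-free* if each type follows a single infinite-horizon strategy, truncated at $T$. Salomon and Audibert (2011) show that knowledge of the horizon matters for the tails of regret. Here it determines whether any rent survives.

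**Proposition 2.** *Every horizon-free algorithm with $\mathrm{Reg}_\theta(\mu,T)=o(T)$ for all $\theta$ and $\mu$ permits full surplus extraction, even if $m=1$.*

The principal runs price tests as in Brown et al. (2023) and Okumura (2026), but no adversarial guarantee is needed to make them work. A testing phase of fixed length has positive probability under a stationary principal with noisy payments, so a horizon-free learner must eventually disregard it. In particular, the doubling trick destroys rent protection.

## 8 Conclusion

An efficient learner must concede one personalized price per trading action, and he need not concede more. With three or more types and two or more trading actions, keeping the static rent requires superlogarithmic regret, and any superlogarithmic regret is enough.

Our results are asymptotic, and the error in our revenue upper bound is of order $1/\sqrt{\log T}$. We have not determined the least revenue conceded by $c$-efficient algorithms for a general $c>1$. Theorem 2 also does not cover the case of two types.

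# Appendix

## A Preliminaries

In a stationary environment, we draw the i.i.d. sequences $(z_{a,i})_{i\ge1}$ in advance, and the $i$-th play of $a$ returns $z_{a,i}$. An action is *null* if its outcome is always $(0,0)$.

For $y\in(0,1]$ and $q\in(0,1/2)$, let $\mathrm{Lot}(y,q)$ be the law with masses $1-y$, $2qy$, and $(1-2q)y$ on $(0,0)$, $(1,1/2)$, and $(1,0)$. Its mean is $(y,yq)$.

### A.1 The function $K$

**Lemma A.1 (Honda and Takemura, 2010, Theorem 5).** *For $\lambda\in\Delta(Z)$ and $0\le u<\theta$,*

$$K_\theta(\lambda,u)=\max_{s\in[0,1]}\ \mathbb E_\lambda\log\left(1-s+s\,\frac{\ell_\theta(z)}{\theta-u}\right).$$

Their theorem concerns laws of a bounded payoff, rescaled here to $u_\theta(Z)=[-1/2,\theta]$. The infimum over laws on $Z$ is the same. Data processing gives one inequality. For the other, lift a payoff law to $Z$ using a version of $\lambda$'s conditional law given the payoff.

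For $0<r<q<1/2$ with $r\le\theta$, the choice $s=(2q-2r)/(1-2r)$ gives

$$K_\theta(\mathrm{Lot}(1,q),\theta-r)\ge\mathrm{KL}\big(\mathrm{Lot}(1,q)\,\|\,\mathrm{Lot}(1,r)\big). \tag{3}$$

**Lemma A.2 (Comparison across types).** *If $\vartheta<\theta$ and $u\le(\theta-\vartheta)x(\lambda)$, then $K_\theta(\lambda,u)\le K_\vartheta(\lambda,0)$.*

*Proof.* Take $\nu$ with $u_\vartheta(\nu)>0$. We find $\nu'$ with

$$u_\vartheta(\nu')>0,\qquad x(\nu')\ge x(\lambda),\qquad \mathrm{KL}(\lambda\|\nu')\le\mathrm{KL}(\lambda\|\nu).$$

If $x(\nu)\ge x(\lambda)$, take $\nu'=\nu$. Otherwise $0<x(\nu)<1$. Let $\nu^0$ and $\nu^1$ be the conditional laws of $\nu$ given $x=0$ and $x=1$. Then $u_\vartheta(\nu^0)\le0<u_\vartheta(\nu^1)$. The law $\nu':=x(\lambda)\nu^1+(1-x(\lambda))\nu^0$ puts more weight on $\nu^1$, so it has a higher payoff. By the chain rule, its divergence is no larger.

In both cases $u_\theta(\nu')=u_\vartheta(\nu')+(\theta-\vartheta)x(\nu')>u$. ∎

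### A.2 Switching environments

**Lemma A.3.** *Fix a type $\theta$ and environments $\mu,\nu$ with $\mathrm{Reg}_\theta(\nu,T)=O(\log T)$. Suppose each $d_a:=\mathrm{KL}(\mu_a\|\nu_a)$ is finite, and let constants $h_a>0$ satisfy $\sum_ah_ad_a<1$.*

*For each $T$, let $\tau\le T$ be a stopping time of the agent's history. Let $E$ be an event determined at $\tau$ on which $N_a(\tau)\le h_a\log T$ whenever $d_a>0$. Suppose the principal uses $\mu$ through period $\tau$ and, on $E$, uses $\nu$ afterwards. Let $W$ count the periods, among all $T$, in which the agent's action is suboptimal under $\nu$.*

1. *We have $\mathbb E[\mathbf 1_EW]=o(T)$.*
2. *If $\nu$ has a unique optimal action $a^*$ and $N_{a^*}(\tau)=O(\log T)$ on $E$, then $E$ contributes at least $\Pr(E)\,p(\nu_{a^*})-o(1)$ to $\bar v_\theta$.*

*The same holds along any infinite set of horizons on which the regret bound holds.*

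*Proof.* Choose $\beta>0$ with $\sum_ah_ad_a<1-\beta$, and let

$$\Lambda:=\sum_{a:\,d_a>0}\ \sum_{i\le N_a(\tau)}\log\frac{d\mu_a}{d\nu_a}(z_{a,i}).$$

Under $\mu$, the strong law implies that the largest of the first $\lfloor h_a\log T\rfloor$ partial sums for action $a$ is $(h_ad_a+o(1))\log T$. Hence the event $E':=E\cap\{\Lambda\le(1-\beta)\log T\}$ satisfies $\Pr(E\setminus E')\to0$.

On $E'$, the law of the whole history has density $e^\Lambda\le T^{1-\beta}$ with respect to its law in the stationary environment $\nu$. Therefore

$$\mathbb E[\mathbf 1_EW]\le T^{1-\beta}\,\mathbb E_\nu[W]+T\Pr(E\setminus E')=o(T).$$

For part 2, on $E$ the agent plays $a^*$ at least $T-W-N_{a^*}(\tau)$ times after $\tau$. Each such play has conditional mean payment $p(\nu_{a^*})$, and all payments are nonnegative. ∎

The classical lower bound is a special case.

**Corollary A.1 (Lai–Robbins, Burnetas–Katehakis).** *Suppose regret is $O(\log T)$ in every environment. If $a\ge1$ is suboptimal under $\mu$ and $0<h<1/K_{\theta,a}$, then $\Pr_\mu(N_a(T)\le h\log T)\to0$.*

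*Proof.* Replace only $\mu_a$, by a law $\nu_a$ with $u_\theta(\nu_a)>U_\theta$ and $h\,\mathrm{KL}(\mu_a\|\nu_a)<1$. Apply Lemma A.3 with $\tau=T$ and $E=\{N_a(T)\le h\log T\}$, on which $W\ge T-h\log T$. ∎

### A.3 A consequence of no-DRE

**Lemma A.4.** *If $\theta_1$ is the unique optimal single price under $\pi$, then no-DRE implies $\limsup_TV_T(\pi,\mathcal L)\le\theta_1$.*

*Proof.* Here $u_1^*(\theta,\pi)=\theta-\theta_1$. Use $\bar v_\theta\le\theta-\bar u_\theta$ along an asymptotically optimal sequence. ∎

## B Omitted proofs

### B.1 Proof of Theorem 1

There are finitely many price lists, so it suffices to find $\delta$ for a given nonempty $S=\{q_1<\dots<q_k\}$ with $k\le m$. Let $G_j:=\{\theta:q_S(\theta)=q_j\}$. There is nothing to prove for types below $q_1$.

**■ The initial environment.** Take $\eta>0$ smaller than $\varepsilon/2$, than $\theta_1$, and than every difference between types. Let

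$$y_j:=\eta^{k-j},\qquad\mu_j:=\mathrm{Lot}(y_j,q_j-\eta)\quad(j\le k),$$

and let the other trading actions be null. For $\theta\in G_j$, action $j$ yields at least $\eta y_j$. Each action $i<j$ yields at most $\eta y_j/2$, and each action $i>j$ yields at most zero. So $j$ is uniquely optimal. If $j<k$, then also $U_\theta<\eta$.

Throughout the proof, $U_\theta$ and $K_{\theta,a}$ refer to $\mu$. Fix $H$ larger than $1+1/K_{\theta,a}$ for all $\theta\ge q_1$ and all suboptimal $a\ge1$, with $H>1$.

**■ The final environments.** For $j<k$, $\vartheta\in G_j$, and small $\gamma>0$, define $\nu^\vartheta$ by changing two laws:

$$\nu^\vartheta_k:=\mathrm{Lot}(1,\ \vartheta-U_\vartheta+\gamma),\qquad \nu^\vartheta_j:=\mathrm{Lot}(y_j,\ q_j-\eta+2\gamma/y_j).$$

These give type $\vartheta$ the payoffs $U_\vartheta-\gamma$ and $U_\vartheta-2\gamma$. For small $\gamma$, action $k$ is therefore uniquely optimal for $\vartheta$. Since it always allocates, it is uniquely optimal for all higher types as well.

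Let $d_a(\gamma):=\mathrm{KL}(\mu_a\|\nu_a^\vartheta)$. Since $0<\vartheta-U_\vartheta<q_k-\eta$, we have $d_k'(0)<0$. By (3), $d_k(0)\le K_{\vartheta,k}<\infty$. Also $d_j(\gamma)=O(\gamma^2)$. We can thus fix $\gamma>0$, and then $\zeta\in(0,1)$, so that for every such $\vartheta$,

$$(1/K_{\vartheta,k}+\zeta)\,d_k(\gamma)+H\,d_j(\gamma)<1. \tag{4}$$

**■ The strategy.** The principal uses $\mu$ until the first period $\tau$ at which some trading action has been played $\lfloor H\log T\rfloor$ times, with $\tau=T$ if this never happens. Suppose that action is $j<k$ and that some $\vartheta\in G_j$ satisfies

$$N_k(\tau)\le(1/K_{\vartheta,k}+\zeta)\log T. \tag{5}$$

She then switches to $\nu^\vartheta$ for the least such $\vartheta$. Call this event $E_\vartheta$. In all other cases she keeps $\mu$.

**■ The agent's counts.** Fix $\theta\in G_j$ and a $(1+\delta)$-efficient algorithm, and consider play in the stationary environment $\mu$. For each suboptimal $a\ge1$, let $Y_a:=N_a(T)/\log T-1/K_{\theta,a}$. These variables are bounded below, so Corollary A.1 gives $\mathbb E[Y_a^-]\to0$. The regret bound gives

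$$\sum_a\Delta_{\theta,a}\mathbb E[Y_a]\le\delta C_\theta(\mu)+o(1).$$

By Markov's inequality,

$$\Pr(Y_a>\zeta)\le\frac{\delta C_\theta(\mu)}{\zeta\Delta_{\theta,a}}+o(1).$$

Moreover $\mathbb E[N_0(T)]=O(\log T)$, because opting out is suboptimal. Choose $\delta$ small, independently of the algorithm. Then, for large $T$, with probability at least $1-\varepsilon$ we have $N_0(T)\le T/2$ and $Y_a\le\zeta$ for every suboptimal $a\ge1$. On this event, $j$ is the first action to reach the threshold, and if $j<k$ then $\theta$ satisfies (5). Play up to $\tau$ has the same law under the principal's strategy as under $\mu$.

**■ Revenue.** If $j<k$, the disjoint events $E_\vartheta$ with $\vartheta\in G_j$ and $\vartheta\le\theta$ have total probability at least $1-\varepsilon$. By (4) and (5), Lemma A.3 applies to each of them with $a^*=k$, and $p(\nu_k^\vartheta)\ge q_j-\eta$. If $j=k$, apply the lemma with $\nu=\mu$ to the event that $k$ reaches the threshold first. In both cases

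$$\liminf_T\bar v_\theta\ge(1-\varepsilon)(q_j-\eta)\ge q_j-\varepsilon.\qquad∎$$

### B.2 Proof of Theorem 2

Work along the given set of horizons. Define the environment $\mu^{y,\xi}$ by

$$\mu_1^{y,\xi}:=\mathrm{Lot}(y,\theta_1-\xi),\qquad\mu_2^{y,\xi}:=\mathrm{Lot}(1,\ y\theta_1+(1-y)\theta_2-\xi),$$

with the other trading actions null. Type $\theta$ gains $(1-y)(\theta-\theta_2+\xi)$ from playing $2$ instead of $1$. So for $y\in(0,1)$ and small $\xi>0$, action $1$ is uniquely optimal for $\theta_1$ and action $2$ for all other types.

The principal starts with $\mu:=\mu^{1/2,0}$. Let $\tau$ be the first period at which action $1$ or $2$ has been played $\lfloor H\log T\rfloor$ times, with $\tau=T$ if this never happens. Let $E$ be the complement of the event that action $2$ reaches this count first. Under $\mu$, action $2$ is suboptimal for $\theta_1$ and uniquely optimal for every $\theta\ge\theta_3$. Given $\beta>0$, Markov's inequality therefore lets us choose $H$ so that, for large $T$,

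$$\Pr(E\mid\theta_1)\ge1-\beta,\qquad\Pr(E\mid\theta)\le\beta\quad(\theta\ge\theta_3).$$

By continuity, we can choose $\gamma>0$ such that $H\sum_a\mathrm{KL}(\mu_a\|\mu_a^{y,\xi})<1$ for $y\in\{1/2,1/2+\gamma\}$ and all small $\xi$. After $\tau$, the principal uses $\mu^{1/2+\gamma,\xi}$ on $E$ and $\mu^{1/2,\xi}$ otherwise. Lemma A.3, applied to both events, gives

$$\bar v_{\theta_1}\ge\tfrac12\theta_1+\gamma\theta_1\Pr(E\mid\theta_1)-\xi-o(1),$$

$$\bar v_\theta\ge\tfrac12(\theta_1+\theta_2)-\gamma(\theta_2-\theta_1)\Pr(E\mid\theta)-\xi-o(1)\qquad(\theta\ge\theta_2).$$

Let $\pi^\circ$ be the prior with $\pi^\circ(\theta\ge\theta_i)=\theta_1/\theta_i$ for all $i$. Under $\pi^\circ$, revenue is at least

$$\theta_1+\gamma\big[\pi^\circ(\theta_1)\theta_1(1-\beta)-(\theta_2-\theta_1)(\pi^\circ(\theta_2)+\beta)\big]-\xi-o(1).$$

At $\beta=0$, the bracket equals $(\theta_2-\theta_1)\theta_1/\theta_3>0$. Choose $\beta$ to keep it positive, then $H$ and $\gamma$, and finally $\xi$. Revenue then exceeds $\theta_1$ by a constant.

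This remains true under the prior $\pi$ obtained by mixing $\pi^\circ$ with a small point mass at $\theta_1$. Under $\pi$, the unique optimal single price is $\theta_1$, so $D_1(\pi)=\theta_1$. Lemma A.4 completes the proof. ∎

### B.3 Two lemmas used by both algorithms

In a stationary environment, the *clean event* is the event that both of the following hold.

- For all $b\ge1$ and $M\le N\le T$, the mean of $z_{b,1},\dots,z_{b,N}$ is within $\rho$ of the mean of $\mu_b$, in norm.
- For all $\vartheta$ and $b\ge1$ with $\ell_\vartheta(\mu_b)>0$, all $s$ on the grid in (1), and all $N$, we have $\prod_{i\le N}\big(1-s+s\,\ell_\vartheta(z_{b,i})/\ell_\vartheta(\mu_b)\big)<TM$.

By Hoeffding's inequality, the first condition fails with probability at most $4m/T^3$. Each product is a nonnegative martingale of mean one. By Ville's inequality, the second condition fails with probability at most $nm/T$.

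Note that $|u_\theta(z)|\le\|z\|$. On the clean event, therefore, $\ell_\vartheta(\hat z_\alpha)+\rho\ge\ell_\vartheta(\mu_\alpha)$. Comparing (1) with the second condition gives

$$\vartheta\text{ rejects }b\text{ against }\alpha\quad\Longrightarrow\quad u_\vartheta(\mu_b)<u_\vartheta(\mu_\alpha). \tag{6}$$

(If $\ell_\vartheta(\mu_b)=0$, the product in (1) is almost surely at most one.)

Both algorithms enter Exploit($B$) having played each trading action at most $M$ times and action $0$ never.

**Lemma A.5 (Exploitation).**

1. *Suppose that, in every environment, $B$ contains an optimal action on the clean event. Then the regret incurred from the start of Exploit($B$) is $O(\sqrt T)$ uniformly, and $O(1)$ in each fixed environment.*
2. *Along any history there is $g\in[0,1]$ such that the average payment is at most $g\max_{b\in A}\hat p_b+e_T$ and the average payoff is at least $g\max_{c\in B}u_\theta(\hat z_c)-e_T$, where $e_T:=4\rho+(mM+1)/T$.*

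*Proof.* On the clean event the exit is never triggered, $A$ contains an optimal action, and every action in $A$ has gap at most $4\rho$. The complement has probability $O(1/T)$. Comparison with an uninterrupted run of MOSS gives the uniform bound. In a fixed environment, $4\rho$ is eventually below every positive gap, which gives the $O(1)$ bound.

For part 2, let $n_b$ count the plays of $b\in A$ chosen by MOSS, and let $g:=\sum_bn_b/T$. Apart from at most one triggering play, the mean of every shortlisted action stays within $2\rho$ of its baseline. The sum of all $T$ outcomes is therefore within $mM+2\rho T+1$ of $\sum_{b\in A}n_b\hat z_b$, in norm. Both bounds follow from the definition of $A$. ∎

The next lemma uses the familiar representation of a menu as a random posted price (cf. Myerson, 1981). As in Braverman et al. (2018), only downward incentive constraints are needed.

**Lemma A.6 (From nested menus to prices).** *Let $\mathcal L$ be deterministic, let $k\ge1$, and let $\epsilon_T\to0$. Suppose that, for each pure strategy of the principal, $\Theta$ splits into at most $k$ intervals. Suppose also that each type has a finite menu $\mathcal Z_\theta\subset[0,1]\times[0,1/2]$ containing $(0,0)$, an item $(X_\theta,P_\theta)\in\mathcal Z_\theta$, and a number $g_\theta\in[0,1]$. With $\hat U_\theta:=\max_{z\in\mathcal Z_\theta}u_\theta(z)$, assume that:*

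- *(i) $\mathcal Z_\vartheta\subseteq\mathcal Z_\theta$ whenever $\vartheta<\theta$ lie in the same interval;*
- *(ii) $\theta X_\theta-P_\theta\ge\hat U_\theta-\epsilon_T$;*
- *(iii) $\bar v_\theta\le g_\theta P_\theta+\epsilon_T$ and $\bar u_\theta\ge g_\theta\hat U_\theta-\epsilon_T$.*

*Then $\limsup_TV_T(\pi,\mathcal L)\le D_k(\pi)$. If moreover $V_T(\pi,\mathcal L)\to D_k(\pi)$, then $\liminf_T\bar u_\theta\ge u_k^*(\theta,\pi)$ along every asymptotically optimal sequence.*

*Proof.* Fix a pure strategy and one interval $\vartheta_1<\dots<\vartheta_J$. Index its objects by $j$, set $(X_0,P_0):=(0,0)$, and let

$$y_j:=\max_{0\le i\le j}X_i,\qquad Q_j:=\sum_{i=1}^j\vartheta_i(y_i-y_{i-1}).$$

We claim that $P_j\le Q_j+j\epsilon_T$. Choose $i<j$ with $X_i=y_{j-1}$. By (i), (ii), and induction,

$$P_j\le P_i+\vartheta_j(X_j-X_i)+\epsilon_T\le Q_{j-1}+\vartheta_j(y_j-y_{j-1})+j\epsilon_T=Q_j+j\epsilon_T.$$

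Choosing instead $i\le j$ with $X_i=y_j$ gives

$$\hat U_j\ge\vartheta_jy_j-P_i\ge\vartheta_jy_j-Q_j-j\epsilon_T.$$

In this interval, draw the price $\vartheta_i$ with probability $y_i-y_{i-1}$, and no price with the remaining probability. Do the same in every interval, and let $S$ be the resulting list, so that $|S|\le k$.

Let $I_\theta:=g_\theta$ if $\theta$'s own interval drew a price at most $\theta$, and let $I_\theta:=0$ otherwise. In the first case that price is $q_S(\theta)$. By (iii) and the two bounds above,

$$\bar v_\theta\le\mathbb E[I_\theta q_S(\theta)]+(n+1)\epsilon_T,\qquad\bar u_\theta\ge\mathbb E[I_\theta w_S(\theta)]-(n+1)\epsilon_T. \tag{7}$$

Conditioning on the principal's randomization extends (7) to all her strategies. The bound on $V_T$ follows.

Now suppose revenue tends to $D_k(\pi)$. There are finitely many lists and $\pi$ has full support. So (7) implies that $S$ is an optimal list with probability tending to one, and that $\mathbb E[(1-I_\theta)q_S(\theta)]\to0$ for each $\theta$. Since $w_S(\theta)\le(\theta_n/\theta_1)q_S(\theta)$, we conclude that

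$$\bar u_\theta\ge\mathbb E[w_S(\theta)]-o(1)\ge u_k^*(\theta,\pi)-o(1).\qquad∎$$

### B.4 Proof of Proposition 1

By Lemma A.5(1), regret in a fixed environment is at most $mM+O(1)=O(f(T))$. It is also $o(T)$. Posting a fixed price slightly below an optimal one therefore shows that $\liminf_TV_T\ge D_1(\pi)$.

Against a pure strategy, all types record the same baselines. Let $\mathcal Z_\theta$ be the set of these baselines, and let $(X_\theta,P_\theta)$ be the most expensive one on $\theta$'s shortlist. By Lemma A.5(2), the hypotheses of Lemma A.6 hold with $k=1$ and $\epsilon_T=e_T$. ∎

### B.5 Proof of Theorem 3

**Lemma A.7.** *On the clean event, $B_\theta$ contains an optimal action for $\theta$.*

*Proof.* Let $b$ be optimal and suppose $b\notin F_\theta$. Write $\alpha=\alpha(\theta)$. In round $\theta$, some $\vartheta'\ge\theta$ rejected $b$ against $\alpha$. By (6) and the optimality of $b$,

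$$u_{\vartheta'}(\mu_b)<u_{\vartheta'}(\mu_\alpha),\qquad u_\theta(\mu_b)\ge u_\theta(\mu_\alpha).$$

Subtracting gives $x(\mu_b)<x(\mu_\alpha)$. The second inequality then gives $p(\mu_b)<p(\mu_\alpha)$. By (6), $\theta$ never rejects $b$, so $b$ is pinned in Phase 3. Both baselines are accurate to within $\rho$, so (2) holds. ∎

Lemmas A.5(1) and A.7 bound the worst-case regret by $mM+O(\sqrt T)=O(\sqrt T)$.

**Lemma A.8 (Speed of rejection).** *Fix $\mu$, a type $\vartheta$, a trading action $b$ that is suboptimal for $\vartheta$, and $0<\kappa<K_{\vartheta,b}$. There is $c>0$ such that the following holds with probability $1-O(T^{-c})$. Once $b$ has been played $N^*:=\lceil\log T/\kappa\rceil$ times, $\vartheta$ rejects it against every pinned action that is optimal for $\vartheta$.*

*Proof.* Let $l^*:=\vartheta-U_\vartheta$ and $\phi(s,l):=\mathbb E_{\mu_b}\log(1-s+s\,\ell_\vartheta(z)/l)$. We first find a dyadic $s\in(0,1)$ and $l>l^*$ with $\phi(s,l)>\kappa$.

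If $l^*>0$, this follows from Lemma A.1, because $\phi$ is concave in $s$, vanishes at $s=0$, and is continuous on $[0,1)\times(0,\infty)$. If $l^*=0$, then $\ell_\vartheta(z)>0$ with positive probability under $\mu_b$, so $\phi(1/2,l)\to\infty$ as $l\downarrow0$.

For large $T$, this $s$ lies on the grid. On the clean event, the denominator in (1) is at most $l^*+2\rho\le l$. The logarithm of the product in (1), with $N=N^*$, is then at least a sum of $N^*$ bounded i.i.d. terms of mean $\phi(s,l)>\kappa$. Since $\log(TM)=(1+o(1))\log T$, Hoeffding's inequality gives the claim. ∎

**Lemma A.9.** *PS-T is efficient.*

*Proof.* Fix $\mu$, $\theta$, a suboptimal trading action $b$, and $0<\kappa<K_{\theta,b}$. Let $G$ be the event on which all of the following hold:

- the clean event occurs;
- every type's anchor is optimal for that type;
- the conclusion of Lemma A.8 holds for $b$ and every $\vartheta$ such that $b$ is suboptimal for $\vartheta$ and $K_{\vartheta,b}>\kappa$.

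By Hoeffding's inequality, some anchor is suboptimal with probability $O(e^{-c'\sqrt{\log T}})$ for some $c'>0$. Hence $M\Pr(G^c)\to0$. We show that on $G$, for large $T$, action $b$ is played at most $N^*$ times in Phases 1–3.

Phase 1 uses fewer than $N^*$ plays. Each round that the agent runs has anchor $\alpha(\theta)$ or $0$, so step (a) never plays $b$. Step (c) is never invoked, because anchors are optimal and baselines are accurate to within $\rho$. In Phase 3, and in step (b) of any round with anchor $\alpha(\theta)$, the agent does not play $b$ once $\theta$ rejects it. This happens by $N^*$ plays in total.

It remains to consider a round $\vartheta$ with $\alpha(\vartheta)=0\ne\alpha(\theta)$. Such a round occurs only if two pools were merged. In that case every trading action is an anchor, and $\theta$ belonged to the second-lowest pool. So $b$ is the anchor of some type above $\theta$. Since anchors are optimal, single crossing gives $x(\mu_b)\ge x(\mu_{\alpha(\theta)})$. Also $U_\vartheta=0$. Therefore

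$$U_\theta=u_\vartheta(\mu_{\alpha(\theta)})+(\theta-\vartheta)x(\mu_{\alpha(\theta)})\le(\theta-\vartheta)x(\mu_b).$$

Lemma A.2 now gives $K_{\vartheta,b}\ge K_{\theta,b}>\kappa$. In particular, $b$ is suboptimal for $\vartheta$, since otherwise Lemma A.1 and Jensen's inequality would give $K_{\vartheta,b}=0$. So $\vartheta$ rejects $b$ against $0$ by $N^*$ plays, as required.

Outside $G$, action $b$ is played at most $M$ times in Phases 1–3. Its expected number of plays in these phases is thus at most $\log T/\kappa+O(1)$. Action $0$ is not played in them. Phase 4 contributes regret $O(1)$, by Lemmas A.5(1) and A.7. Let $\kappa\uparrow K_{\theta,b}$ and sum over $b$. ∎

**Lemma A.10.** *PS-T satisfies the hypotheses of Lemma A.6 with $k=m$ and $\epsilon_T=e_T+2\rho$.*

*Proof.* Fix a pure strategy of the principal. All types see the same history in Phase 1, so they form the same pools, of which there are at most $m$. Let $\mathcal Z_\theta:=\{\hat z_c:c\in F_\theta\}$, computed along type $\theta$'s path. If $\vartheta<\theta$ share a pool, their histories coincide through round $\vartheta$. This gives (i).

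Let $b$ have the highest baseline payment on $\theta$'s shortlist.

If $b\in F_\theta$, let $(X_\theta,P_\theta):=\hat z_b$. Then (ii) follows from the definition of the shortlist, since $F_\theta\subseteq B_\theta$.

If $b\notin F_\theta$, let $(X_\theta,P_\theta):=\hat z_{\alpha(\theta)}$. Step (c) was not invoked in round $\theta$, since it would have pinned $b$. This gives (ii).

In both cases $\hat p_b\le P_\theta+2\rho$, using the price cap (2) in the second. Lemma A.5(2) gives (iii). ∎

By Lemma A.9 and Theorem 1, $\liminf_TV_T(\pi,\text{PS-T})\ge D_m(\pi)$. Lemmas A.6 and A.10 give the matching upper bound and the rent guarantee. This proves Theorem 3. ∎

### B.6 Proof of Corollary 1

If $m=1$, PS-T satisfies no-DRE by Theorem 3. If $m\ge2$, take a prior under which $\theta_1$ is the unique optimal single price. Then $D_m(\pi)\ge D_2(\pi)>\theta_1$, so Theorem 1 and Lemma A.4 rule out no-DRE.

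If $m\ge n$, apply Theorem 1 with $S=\Theta$. If $m<n$, every admissible list omits a type, so $D_m(\pi)<\sum_\theta\pi(\theta)\theta$. By Theorem 3, PS-T then does not permit full surplus extraction. ∎

### B.7 Proof of Proposition 2

Fix $\varepsilon>0$ and take $\eta$ as in Section B.1. To *post* $q$ is to use $\mathrm{Lot}(1,q)$ for action $1$ and make the other trading actions null. The principal posts only the prices $(\theta_i+\theta_{i+1})/2$ and $\theta_i-\eta$. None of them is a type. The one-period likelihood ratio between any two of them is at most a constant $R$.

Suppose that, on an event determined at period $t$, she posts $q$ in periods $t+1,\dots,t'$. On this event, the law of the history has density at most $R^t$ with respect to its law when $q$ is posted throughout. The algorithm is horizon-free, so its regret bound applies at $t'$. The expected number of plays up to $t'$ that occur on this event and are suboptimal at price $q$ is therefore at most $R^t\,o(t')$.

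By Markov's inequality, we can choose $0=t_0<t_1<\dots<t_{n-1}$ inductively, and independently of $T$, as follows. The principal posts $(\theta_i+\theta_{i+1})/2$ during the block $(t_{i-1},t_i]$. For every type $\theta$, with probability at least $1-\varepsilon/n$, the agent buys in a majority of the block's periods if and only if $\theta>\theta_i$.

These majorities give an estimate $\hat\theta\in\Theta$ that is correct with probability at least $1-\varepsilon$. The principal then posts $\hat\theta-\eta$ until the end. The same bound, with $t=t_{n-1}$ and $t'=T$, gives

$$\liminf_T\bar v_\theta\ge(1-\varepsilon)(\theta-\eta)>\theta-\varepsilon.\qquad∎$$
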